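\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Sharp bounds for the cluster size and the extremal index of random fields under sup-norm isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iso-extremogram is defined for stationary random fields on $\ZZ^d$ whose bivariate laws depend on the lag only through its sup norm. We determine how large the clusters of extremes of such a field can be when its range of dependence is $m$. Without isotropy, the largest mean cluster size is $(m+1)^d$. With isotropy, it is equivalent to $m^2/2$ for $d=2$ and to $m^3/(3\log m)$ for $d=3$, and it has exact order $m^3$ for every $d\geq4$. The lower bounds come from exactly isotropic max-stable fields, built from random linear images of a disc or of a three-dimensional ball. We then use this construction to find the order of the smallest extremal index in every dimension.
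\end{abstract}

\maketitle

\section{Introduction}
The extreme values of a random field tend to occur in clusters, and the larger these are, the less information a sample carries about the tail. To describe spatial extremal dependence by a function of a single lag, G\'omez-Garc\'ia \cite{GG} introduces the iso-extremogram, under the assumption that the field is isotropic for the sup norm. This assumption is not an invariance under a group of motions, since no symmetry of a cube takes a corner to the center of a face. It is therefore natural to ask how much clustering it allows. We show that in every dimension $d\geq 4$ it allows only as much as an unrestricted field can have in dimension three.

\medskip

Write $\|\cdot\|$ for the sup norm, $|\cdot|$ for the Euclidean norm or the Lebesgue measure, and $\#$ for cardinality. Let $X=\{X(s):s\in\ZZ^d\}$ be a stationary vector-valued random field, and let $A$ be a Borel set bounded away from zero with $v(x):=\PP(X(0)\in xA)>0$ for all large $x$. We assume that the \textbf{extremogram} \cite{DM}
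\[
\rho(s):=\lim_{x\to\infty}\PP\big(X(s)\in xA\mid X(0)\in xA\big),\qquad s\in\ZZ^d,
\]
exists. For an integer $m\geq1$, consider the conditions:
\begin{itemize}
\item[\textbf{(I)}] the law of $(X(0),X(s))$ depends on $s$ only through $\|s\|$;
\item[\textbf{(R)}] $\rho(s)=0$ whenever $\|s\|>m$.
\end{itemize}
The first is the isotropy condition of \cite{GG} at time lag zero. It gives $\rho(s)=\rho^*(\|s\|)$, where $\rho^*$ is the \textbf{iso-extremogram}. The second holds for $m$-dependent fields.

\medskip

Let $N_{n,x}$ be the number of sites $s$ of the block $\{1,\ldots,n\}^d$ with $X(s)\in xA$. We measure clustering by the \textbf{mean cluster size} seen from an exceedance and by the block \textbf{extremal index}:
\[
\kappa:=\sum_{s\in\ZZ^d}\rho(s),\qquad
\theta:=\liminf_{n\to\infty}\liminf_{x\to\infty}\frac{\PP(N_{n,x}>0)}{n^d\,v(x)}.
\]
For an $m$-dependent field, $\kappa$ is the limit of $\operatorname{Var}(N_{n,x})/(n^dv(x))$. It is thus the asymptotic variance of the exceedance count in the central limit theorems for cluster functionals of \cite{DR,GG}. For extremal indices of random fields, see \cite{SK,WS}.

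Let $K_d(m)$ be the supremum of $\kappa$, and $\Theta_d(m)$ the infimum of $\theta$, under (I) and (R). We prove that, as $m\to\infty$,
\[
K_2(m)\sim\frac{m^2}{2},\qquad K_3(m)\sim\frac{m^3}{3\log m},\qquad K_d(m)\asymp m^3\quad(d\geq4),
\]
and that $\Theta_d(m)\asymp1/K_d(m)$ for every $d\geq2$.

\medskip

If (I) is dropped, the largest value of $\kappa$ is $(m+1)^d$. The upper bound is the solution of Tur\'an's problem for positive definite functions supported in a cube \cite[Theorem 3]{KR}, and the moving maximum over a cube attains it. This also settles $d=1$. Euclidean isotropy still allows the order $m^d$, as the ball-shaped storms of \cite{SBS} show.

We know of no earlier result on $K_d$ or $\Theta_d$. The closest work concerns positive definite functions on $\RR^d$. Those which depend on the $\ell_1$ norm, and hence on the sup norm when $d=2$, were described by Cambanis, Keener and Simons \cite{CKS}; see \cite{BJX} for Fourier coefficients depending on the $\ell_1$ norm. For $d\geq3$, Misiewicz \cite{Mi} proved that a continuous positive definite function of the sup norm is constant, so examples cannot come from sampling a continuous isotropic model. The number three also appears in Koldobsky's theorem that $\|x\|^{-p}$, $0<p<d$, is a positive definite distribution exactly when $p\geq d-3$ \cite[Chapter 4]{Ko}.

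Positive definiteness will give our upper bounds on $\kappa$. However, a nonnegative correlation function need not be an extremogram \cite{FSS}, and $\theta$ depends on more than the bivariate laws. Most of the work therefore lies in the constructions.

\medskip

Section \ref{res} contains the lemmas leading to the result on $K_d(m)$, which is Theorem \ref{main}. Section \ref{index} applies them to the extremal index, in Theorem \ref{main2}.

\section{Results}\label{res}
Throughout, $d\geq2$, and $c,C$ denote positive constants which depend only on $d$ and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$. A function is called \textbf{radial} if its value at $s\in\ZZ^d$ depends only on $\|s\|$.

\begin{lem}[Upper bounds]\label{upper}
Under (I) and (R), $\kappa\leq\binom{m+3}{3}$ in every dimension. Moreover, $\kappa\leq\binom{m+2}{2}$ if $d=2$, and
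\[
\kappa\leq\frac{m^3}{3\log m}\Big(1+\frac{C}{\log m}\Big)\qquad\text{if $d=3$ and $m\geq2$.}
\]
\end{lem}
\begin{proof}
The kernel $\rho(s-s')$ is a limit of Gram kernels of indicator variables, so $\rho$ is positive definite. Put $a_n=\rho^*(n)-\rho^*(n+1)$. Then $\rho(s)=\sum_{n=0}^ma_n\1\{\|s\|\leq n\}$ and $\sum_na_n=1$. With $e_j(t)=\sin((j+1)t)/\sin t$, we obtain
\begin{equation}\label{p}
p(t):=\sum_s\rho(s)\cos(2ts_1)=\sum_{n=0}^ma_n(2n+1)^{d-1}e_{2n}(t)\geq0,\qquad p(0)=\kappa.
\end{equation}
The functions $e_j$ with $j$ of a fixed parity are orthonormal for $d\sigma=\frac4\pi\sin^2t\,dt$ on $[0,\pi/2]$. Hence
\begin{equation}\label{norm}
\int p\,d\sigma=a_0\leq1,\qquad\int p\,W_d\,d\sigma=1,\qquad\text{where }W_d:=\sum_{n\geq0}\frac{e_{2n}}{(2n+1)^{d-1}}\in L^2(\sigma).
\end{equation}
Two classical Fourier series give
\[
W_2(t)=\frac{\pi}{4\sin t},\qquad W_3(t)=\frac1{2\sin t}\int_0^t\log\cot(u/2)\,du.
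\]

By the Fej\'er--Riesz theorem, $p(t)=|\sum_{j=0}^mq_je^{\mathrm{i}(2j-m)t}|^2$ with real $q_j$. Let $Q$ be the real part of this sum, so that $Q^2\leq p$ and $Q(0)^2=\kappa$. It is a polynomial in $\cos t$ involving only the degrees in $\mathcal J=\{0\leq j\leq m:j\equiv m\bmod2\}$. It therefore lies in the span of $(e_j)_{j\in\mathcal J}$, and
\[
Q(0)=\int QR\,d\sigma,\qquad R:=\sum_{j\in\mathcal J}(j+1)e_j,\qquad\int R^2d\sigma=\sum_{j\in\mathcal J}(j+1)^2=\binom{m+3}3.
\]
The Cauchy--Schwarz inequality and the first part of \eqref{norm} prove the first assertion.

If $d=2$, then $W_2\,d\sigma=\sin t\,dt$. The Legendre polynomials $\sqrt{2j+1}P_j(\cos t)$, $j\in\mathcal J$, are orthonormal for this measure and span the same space. Expanding $Q$ in them gives $\kappa\leq\sum_{j\in\mathcal J}(2j+1)=\binom{m+2}2$.

If $d=3$, Cauchy--Schwarz and the second part of \eqref{norm} give $\kappa\leq\int R^2W_3^{-1}d\sigma$. Summation by parts shows that $|R(t)\sin t|\leq C\min(m^2,m/t)$. The probability measure $R^2d\sigma/\binom{m+3}3$ thus has density at most $Cm/(1+m^2t^2)$. On $(0,\pi/2]$ we have $W_3\geq c$ and $W_3(t)=\frac12\log(1/t)+O(1)$. With $L=\frac12\log m$, it follows that
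\[
\frac1{W_3}=\frac1L-\frac{W_3-L}{L^2}+\frac{(W_3-L)^2}{L^2W_3}\leq\frac1L+\frac{C(1+|\log mt|)^2}{L^2}.
\]
Integrating yields $\kappa\leq\binom{m+3}3(L^{-1}+CL^{-2})$, as required.
\end{proof}

For the lower bounds we use the storm construction of max-stable fields; see \cite{Sch,SBS,FSS}. A \textbf{storm} of \textbf{width} $D$ is a Borel function $g:\RR^d\to[0,1]$ which vanishes outside some translate of $(0,D)^d$. A \textbf{system} $\nu$ of width $D$ is a jointly measurable family of such storms, indexed by a $\sigma$-finite measure space. Systems are added by disjoint union, and multiplied by a constant by scaling the measure. Write $g\star g(s)=\int g(x)g(x+s)dx$ and
\[
F_\nu:=\int g\star g\,d\nu,\qquad M(\nu):=\int\|g\|_1\,d\nu,\qquad N(\nu):=\int1\,d\nu.
\]

\begin{lem}[From storms to fields]\label{field}
Let $\nu$ have width $m+1$, with $F_\nu$ radial and $0<M(\nu)<\infty$. There is a stationary $m$-dependent max-stable field satisfying (I) for which, with $A=(1,\infty)$,
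\[
\kappa\geq\frac1{M(\nu)}\int\|g\|_1^2\,d\nu,\qquad\theta\leq\frac{N(\nu)}{M(\nu)}.
\]
\end{lem}
\begin{proof}
Given $g$, choose $z$ uniformly in $[0,1)^d$ and retain each $s\in\ZZ^d$ independently with probability $g(s+z)$. Translate the retained set $S_g$ so that the minimum of each coordinate is zero. Then $S_g\subset\{0,\ldots,m\}^d$ and
\[
\EE\#S_g=\|g\|_1,\qquad\EE\#(S_g\cap(S_g-s))=g\star g(s)\quad(s\neq0).
\]
For nonempty $S$, let $p_S=M(\nu)^{-1}\int\PP(S_g=S)d\nu$, so that $\sum_Sp_S\#S=1$. With independent unit Fr\'echet variables $Z_{S,u}$, define
\[
X(s)=\max_S\max_{u\in S}p_SZ_{S,s-u}.
\]
This field is stationary, $m$-dependent and max-stable, and
\[
-\log\PP(X(0)\leq x,X(s)\leq y)=\frac1x+\frac1y-\frac{\rho(s)}{\max(x,y)},\qquad\rho(s):=\sum_Sp_S\#(S\cap(S-s)).
\]
Hence $\rho$ is its extremogram. Since $\rho=F_\nu/M(\nu)$ off the origin, (I) holds. We have $\kappa=\sum_Sp_S(\#S)^2$, and Jensen's inequality gives the first bound. Finally,
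\[
-\log\PP(N_{n,x}=0)=x^{-1}\sum_Sp_S\,\#(\{1,\ldots,n\}^d-S),
\]
so that $\theta=\sum_Sp_S\leq N(\nu)/M(\nu)$.
\end{proof}

In the plane we take as storms the ellipses inscribed in a square. After a rotation by $\pi/4$, the distributional identity in the next proof is the one which underlies the representation in \cite{CKS}.

\begin{lem}[Ellipses]\label{ellipse}
$K_2(m)\geq(m+1)^2/2$.
\end{lem}
\begin{proof}
For $0<\alpha<\pi$, let $L_\alpha y=(y_1,y_1\cos\alpha+y_2\sin\alpha)$. Let $E_\alpha$ be the image under $L_\alpha$ of the open centered disc of diameter $m+1$. The storms $\1_{E_\alpha}$, with the measure $d\alpha/(\pi|E_\alpha|)$, form a system of width $m+1$ with
\[
M(\nu)=1,\qquad\int\|g\|_1^2d\nu=\frac1\pi\int_0^\pi\frac\pi4(m+1)^2\sin\alpha\,d\alpha=\frac{(m+1)^2}2.
\]
The ratio $|E_\alpha\cap(E_\alpha-s)|/|E_\alpha|$ is a fixed function of $|L_\alpha^{-1}s|$. By Lemma \ref{field}, it suffices to show that, for uniform $\alpha$, the law of $|L_\alpha^{-1}s|$ depends only on $\|s\|$. We have
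\[
|L_\alpha^{-1}s|^2=\frac{s_1^2+s_2^2-2s_1s_2\cos\alpha}{\sin^2\alpha}\geq\|s\|^2,
\]
and the symmetry $\alpha\mapsto\pi-\alpha$ allows us to assume $s_1,s_2\geq0$. For $u>\|s\|$, write $s_i=u\cos\beta_i$ with $0<\beta_i\leq\pi/2$. Then $|L_\alpha^{-1}s|\leq u$ is equivalent to $|\cos\alpha-\cos\beta_1\cos\beta_2|\leq\sin\beta_1\sin\beta_2$, that is, to $|\beta_1-\beta_2|\leq\alpha\leq\beta_1+\beta_2$. This interval has length $2\min(\beta_1,\beta_2)=2\arccos(\|s\|/u)$.
\end{proof}

In general dimension, we map a ball of $\RR^3$ into $\RR^d$ at random. Let $U_1,\ldots,U_d$ be independent and uniform on the unit sphere of $\RR^3$, and set $Uy=(\langle U_i,y\rangle)_{i\leq d}$. By Archimedes' theorem on spherical zones, $Uy$ is uniform on the cube $[-|y|,|y|]^d$. With $a_*=2^d/(4\pi)$, polar coordinates then give
\begin{equation}\label{arch}
a_*\,\EE\int_{\RR^3}b(|y|)\,\phi(Uy)\,dy=\int_{\RR^d}\phi(x)\int_{\|x\|}^\infty b(u)u^{2-d}\,du\,dx
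\end{equation}
for bounded, compactly supported Borel functions $b$ and $\phi$. This is how the sup norm arises. The image of the ball has to be thickened before it can serve as a storm. Thickening destroys isotropy, which will be restored in Lemma \ref{repair}.

\medskip

Fix $\eps=1/4$. Let $\iota$ be the uniform density on $[-\eps/2,\eps/2]^d$ and $\tau=\iota*\iota$. Thus $\tau$ is the density of $\eps(\xi_1,\ldots,\xi_d)$, where the $\xi_i$ are independent copies of a variable $\xi$ with density $(1-|u|)_+$. For real $r\geq2$, let $\BB\subset\RR^3$ be the centered ball of diameter $r$. Then
\[
\1_\BB\star\1_\BB(y)=|\BB|\,w_0(|y|/r),\qquad w_0(u):=(1-u)_+^2(1+u/2).
\]
In Section \ref{index} we also need $w_1(u):=w_0(u)(1+e^{-u}/2)$. Both functions are convex and nonincreasing on $[0,\infty)$, vanish on $[1,\infty)$, have a Lipschitz derivative, and satisfy $|w'|\leq C\sqrt w$. For $w\in\{w_0,w_1\}$, define
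\[
\psi(u):=u^{2-d}w(u/r),\qquad B_w(s):=\int_{\RR^d}\tau(s-x)\int_{\|x\|}^\infty\psi(u)\,du\,dx.
\]
For a bounded function $f$ supported in $\BB$, put $G_{U,f}(x)=\int f(y)\iota(x-Uy)dy$. Then
\begin{equation}\label{GG}
\int G_{U,f}=\int f,\qquad G_{U,f}\star G_{U,f}(s)=\int f\star f(y)\,\tau(s-Uy)\,dy.
\end{equation}
Write $G_U=G_{U,\1_\BB}$ and $\lambda_U=G_U(0)>0$, and set
\begin{equation}\label{ell}
\ell(r):=\int_0^{r/2}\frac{u^2\,du}{\max(u,\eps/2)^d}.
\end{equation}
Note that $\ell(r)\asymp r$ if $d=2$, $\ell(r)=\log r+O(1)$ if $d=3$, and $\ell(r)\asymp1$ if $d\geq4$.

Finally, a system is \textbf{boxed} if each storm $g$ comes with a parallelepiped $\Pi_g$, of volume at least $\eps^d$, two translates of which cover $\{g>0\}$. We then put $V(\nu)=\int|\Pi_g|d\nu$, and we have
\begin{equation}\label{MV}
M(\nu)\leq2V(\nu),\qquad N(\nu)\leq\eps^{-d}V(\nu).
\end{equation}

\begin{lem}[Three-dimensional storms]\label{sheet}
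The functions $G_U/\lambda_U$, with the measure $a_*|\BB|^{-1}\lambda_U^2\,d\PP$, form a boxed system $\nu$ of width $r+2$ such that
\[
F_\nu=B_{w_0},\qquad M(\nu)=\ell(r),\qquad V(\nu)\leq C\ell(r),\qquad\int\|g\|_1^2d\nu=\frac{2^dr^3}{24}.
\]
\end{lem}
\begin{proof}
The number $\eps^dG_U(x)$ is the volume of the section at $x$ of the symmetric convex body $\{(x,y):y\in\BB,\ \|x-Uy\|\leq\eps/2\}$. By the Brunn--Minkowski inequality, $G_U^{1/3}$ is even and concave on its support $S=U\BB+[-\eps/2,\eps/2]^d$. Hence $g=G_U/\lambda_U$ is at most $1$ everywhere and at least $1/8$ on $S/2$. By John's theorem, $S$ lies in a parallelepiped of volume at most $C|S|\leq C\|g\|_1$. It can be chosen measurably, for instance with rational vertices. So the system is boxed and $V(\nu)\leq CM(\nu)$. Its width follows from $\|Uy\|\leq|y|$.

The formula for $F_\nu$ follows from \eqref{arch} and \eqref{GG}. Since $\EE\,\iota(Uy)=\max(2|y|,\eps)^{-d}$, we have $M(\nu)=a_*\EE\lambda_U=\ell(r)$. Lastly, $\int\|g\|_1^2d\nu=a_*|\BB|=2^dr^3/24$.
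\end{proof}

\begin{lem}[Restoring isotropy]\label{repair}
For $r\geq2$ and $w\in\{w_0,w_1\}$, there is a boxed system $\nu'$ of width $r+2$ such that $V(\nu')\leq C$ and $B_w+F_{\nu'}$ is radial.
\end{lem}
\begin{proof}
For $s\in\ZZ^d\setminus\{0\}$, let $h=\|s\|$ and let $k$ be the number of indices $i$ with $|s_i|=h$. Let $\Phi$ be the distribution function of $\xi$. Only those $k$ coordinates can attain the maximum in $\|s+\eps(\xi_i)_i\|$, so
\begin{equation}\label{bk}
B_w(s)=b_k(h):=\eps\int_{-1}^\infty\psi(h+\eps u)\,\Phi(u)^k\,du.
\end{equation}
We have to fill the deficit $b_1(h)-b_k(h)$. Its sum over $s$ is of order $r$, so filling it site by site would cost too much. We first fill most of it with segments lying in the hyperplanes $x_j=\pm x_i$.

\medskip

\emph{Step 1: segments.} Let $I$ be the uniform density on $[-3\eps/7,3\eps/7]$. For $i<j$, $\varsigma=\pm1$, $0<b<r$, and independent slopes $T_l$ uniform on $[-1,1]$, consider
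\[
g(x)=\1\{|x_j-\varsigma x_i|<\tfrac12\}\int_{-b/2}^{b/2}I(x_i-y)\prod_{l\neq i,j}\1\{|x_l-T_ly|\leq\eps\}\,dy.
\]
This is a storm of width $r+2$. It is supported in the parallelepiped
\[
|x_i|\leq(b+1)/2,\qquad|x_j-\varsigma x_i|\leq1/2,\qquad|x_l-T_lx_i|\leq1/2\quad(l\neq i,j),
\]
whose volume is $b+1$. Give $b$ the measure $\mu(db)=r^{-2}w''(b/r)db$. Then $\int(b-u)_+\mu(db)=w(u/r)$ for $u\geq0$, and $\int(b+1)\mu(db)\leq C$.

We compute $g\star g$ as in \eqref{GG}, and use that $T_ly$ is uniform on $[-|y|,|y|]$. Up to a positive factor depending only on $d$, the integral of $g\star g(s)$ over $b$ and the slopes equals
\[
\1\{s_j=\varsigma s_i\}\ \EE\Big[\psi(|Y|)\prod_{l\neq i,j}\1\{|s_l+2\eps\xi_l|\leq|Y|\}\Big],\qquad Y=s_i+\tfrac67\eps\xi_i.
\]
Since $2\eps+\frac67\eps<1$, this vanishes unless $|s_i|=|s_j|=h$, and in that case the factors with $|s_l|<h$ equal one. Sum over $i,j,\varsigma$ and multiply the measure by a suitable constant. We obtain a boxed system with $V\leq C$, whose function $F$ takes at $s$ the value
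\[
c_k(h)=\frac{7\eps}{30}\binom k2\EE\Big[\psi\big(h+\tfrac67\eps\xi\big)\,\Phi\big(\tfrac37\xi\big)^{k-2}\Big].
\]

\emph{Step 2: the remaining deficit.} Put $\Delta_k(h)=b_1(h)-b_k(h)-c_k(h)$. It is zero if $k=1$ or $h>r+1$. For $k\geq2$ we have $\Delta_k(h)=\eps\int\psi(h+\eps u)\Lambda_k(du)$, where the signed measure $\Lambda_k$ on $[-1,1]$ is defined by
\[
\int\phi\,d\Lambda_k=\int_{-1}^1\phi\,(\Phi-\Phi^k)\,du-\frac7{30}\binom k2\EE\Big[\phi\big(\tfrac67\xi\big)\Phi\big(\tfrac37\xi\big)^{k-2}\Big].
\]
We claim that:
\begin{enumerate}
\item[(a)] the moments of $\Lambda_2$ of orders $0,1,2$ vanish;
\item[(b)] $\Lambda_3$ has total mass zero and a negative first moment;
\item[(c)] $\Lambda_k$ has positive total mass for $k\geq4$.
\end{enumerate}
On $[-1,1]$, the function $\Phi_0(u)=\Phi(u)-\frac12=u-u|u|/2$ is odd and $\Gamma=\Phi(1-\Phi)$ is even. Direct integration gives
\[
\int\Gamma=\frac7{30},\qquad\int u^2\Gamma=\frac1{35},\qquad\EE\xi^2=\frac16.
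\]
Since $\frac7{30}\cdot\frac{36}{49}\cdot\frac16=\frac1{35}$, (a) holds. Next, $\Phi-\Phi^3=\Gamma(\frac32+\Phi_0)$, so $\Lambda_3$ has mass zero. From $u\Phi_0(u)\leq u^2$ and $\xi\Phi_0(\frac37\xi)\geq\frac{33}{98}\xi^2$ we get
\[
\int u\,d\Lambda_3\leq\frac1{35}-\frac7{10}\cdot\frac67\cdot\frac{33}{98}\cdot\frac16=-\frac1{196},
\]
which proves (b). For $k\geq4$, Jensen's inequality gives
\[
\int(\Phi-\Phi^k)=\sum_{j=0}^{k-2}\int\Gamma\Phi^j>\frac7{30}\sum_{j=0}^{k-2}2^{-j}=\frac7{30}(2-2^{2-k}).
\]
On the other hand, $\Phi_0(\frac37\xi)$ is symmetric and has modulus at most $|\xi|/2$. The binomial formula therefore gives
\[
\binom k2\EE\,\Phi\big(\tfrac37\xi\big)^{k-2}\leq\binom k2\EE\Big(\frac{1+\xi}2\Big)^{k-2}=2-2^{2-k},
\]
and (c) follows.

Now let $1\leq h\leq r+1$, and put
\[
\omega=w(h/r),\qquad\omega'=r^{-1}w'(h/r)\leq0,\qquad\eta_h=h^{-d-1}+r^{-1}h^{1-d}.
\]
Expanding the two factors of $\psi$, we find for $|u|\leq\eps$ that
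\[
\psi(h+u)=h^{2-d}\omega-u\big((d-2)h^{1-d}\omega+h^{2-d}|\omega'|\big)+\binom{d-1}2u^2h^{-d}\omega+O(\eta_h).
\]
By (a), $|\Delta_2(h)|\leq C\eta_h$. The case $k=3$ occurs only if $d\geq3$, and then (b) gives
\[
Ch^{1-d}\geq\Delta_3(h)\geq\omega\,(ch^{1-d}-Ch^{-d})-C\eta_h\geq-C\eta_h.
\]
The last inequality holds because the bracket is negative only for bounded $h$, where $\eta_h\geq c$. For $4\leq k\leq d$, (c) and $|\omega'|\leq C\sqrt\omega/r$ give
\[
Ch^{2-d}\geq\Delta_k(h)\geq h^{2-d}\big(c\,\omega-C\omega/h-C\sqrt\omega/r\big)-C\eta_h\geq-C\eta_h.
\]
Here one half of $c\,\omega$ absorbs $C\omega/h$ except for bounded $h$. For the other half, we use $\frac c2\omega-C\sqrt\omega/r\geq-Cr^{-2}$ and $h^{2-d}r^{-2}\leq2\eta_h$.

\medskip

\emph{Step 3: pairs.} By Step 2, there is a constant $C_0$ such that $H(s):=\Delta_k(h)+C_0\eta_h\geq0$ for $1\leq h\leq r+1$. Set $H=0$ elsewhere. At most $Ch^{d-k}$ sites have given values of $h$ and $k$, so
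\[
\sum_sH(s)\leq C\sum_{1\leq h\leq r+1}\big(h^{d-1}\eta_h+h^{-2}\big)\leq C.
\]
For each $s$ with $H(s)>0$, add the indicator of $(0,1)^d\cup(s+(0,1)^d)$ to the system of Step 1, with weight $H(s)/2$. These storms have width $r+2$ and are boxed by unit cubes. Together they contribute $H$ to $F$ on $\ZZ^d\setminus\{0\}$. The resulting system $\nu'$ has $V(\nu')\leq C$, and
\[
B_w(s)+F_{\nu'}(s)=b_1(h)+C_0\eta_h\1\{h\leq r+1\}\qquad(s\neq0).\qedhere
\]
\end{proof}

These lemmas combine into the first main result.

\begin{thm}[Largest mean cluster size]\label{main}
For every $m\geq1$,
\[
\frac{(m+1)^2}2\leq K_2(m)\leq\frac{(m+1)(m+2)}2,\qquad c\,m^3\leq K_d(m)\leq\binom{m+3}3\quad(d\geq4),
\]
where $c>0$ depends only on $d$. As $m\to\infty$,
\[
K_3(m)=\frac{m^3}{3\log m}\Big(1+O\Big(\frac1{\log m}\Big)\Big).
\]
The lower bounds are achieved by $m$-dependent max-stable fields.
\end{thm}
\begin{proof}
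Lemma \ref{upper} gives the upper bounds, and Lemma \ref{ellipse} the lower bound for $d=2$. For $d\geq3$ and $m\geq3$, add the systems of Lemmas \ref{sheet} and \ref{repair}, with $r=m-1$ and $w=w_0$. Lemma \ref{field} and \eqref{MV} give
\[
K_d(m)\geq\frac{2^d(m-1)^3}{24\,(\ell(m-1)+C)},
\]
and we conclude by the estimates following \eqref{ell}. For $m\leq2$, independent variables give $K_d(m)\geq1$.
\end{proof}

\begin{rmk}
Lemma \ref{upper} uses only that $\rho$ is radial. The bounds are therefore unchanged if isotropy is required only for the sets $xA$. Conversely, independent copies of our fields at different times form a space-time process which satisfies the condition of \cite{GG} for all Borel sets and all time lags.
\end{rmk}

\begin{rmk}
For $m=1$ the exact value is $K_d(1)=4/(1+3^{1-d})$, compared with $2^d$ without isotropy. Indeed, $p(\pi/2)\geq0$ in \eqref{p} means that $\rho^*(1)\leq1/(1+3^{d-1})$, which gives the upper bound.

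For the converse, choose four points of $\{0,1\}^d$ by giving, independently in each coordinate, the value $1$ to a uniformly chosen pair of them. The difference of any two of the points is uniform on $\{-1,0,1\}^d$. The points coincide in pairs with probability $3^{1-d}$ and are distinct otherwise. Take as storm the indicator of the union of the open unit cubes centered at the points, with weight $4$ in the first case and $1$ in the second. Then $F_\nu$ is radial, $M(\nu)=4(1+3^{1-d})$ and $\int\|g\|_1^2d\nu=16$, and Lemma \ref{field} applies.
\end{rmk}

\section{Asymptotic behavior of the smallest extremal index}\label{index}
A large value of $\kappa$ only requires that some exceedances lie in large clusters. A small value of $\theta$ also requires that very few lie in small ones, and the segments and pairs of Lemma \ref{repair} are small. We therefore merge many translates of each storm into one. This adds a smooth anisotropic term to $F_\nu$, which we cancel by a slightly wider system of smaller weight. The new system contains small storms of its own, so the procedure is iterated.

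\medskip

The translates will be placed by a point process which has the first two moments of a Poisson process, but at most two points in each cell of a tiling. This device is adapted from the cell process of Baddeley and Silverman \cite{BS}.

\begin{lem}[Merging]\label{merge}
There is $c_1=c_1(d)>0$ with the following property. Let $\nu$ be a boxed system of width $D$ with $V(\nu)<\infty$, let $t>0$, and let $0<n\leq c_1t^d$. Then there is a system $\nu^\sharp$ of width $D+t+1$ with
\[
M(\nu^\sharp)\geq M(\nu),\qquad N(\nu^\sharp)\leq CV(\nu)/n,\qquad F_{\nu^\sharp}=F_\nu+\gamma*\tau.
\]
Here $\gamma$ is smooth, even and supported in $\{\|x\|\leq D+t\}$, and its partial derivatives of order $j\leq4$ are bounded by $CnV(\nu)t^{-d-j}$.
\end{lem}
\begin{proof}
Fix a smooth even probability density $\varphi$ supported in $(-\frac12,\frac12)^d$. Put $c_1=1/\max\varphi$, $\varphi_t=t^{-d}\varphi(\cdot/t)$ and $\varpi=\varphi_t*\iota$. Given a storm $g$, let $b_g=n/|\Pi_g|$ and tile $\RR^d$ by the grid of half-open translates $\Pi_i$ of $\Pi_g$. Then
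\[
p_i:=b_g\int_{\Pi_i}\varpi\leq n\max\varphi_t\leq1.
\]
Independently in each tile, place two points with probability $p_i^2/2$, one point with probability $p_i-p_i^2$, and none otherwise. The points are independent, with density proportional to $\varpi$ on the tile. Their number has mean $p_i$ and second factorial moment $p_i^2$. The resulting point process $\mathcal Z$ thus has intensity $b_g\varpi$ and second factorial moment density $b_g^2\,\varpi\otimes\varpi$.

Let $G=\sum_{z\in\mathcal Z}g(\cdot-z)$. For fixed $x$, the set $\{z:g(x-z)>0\}$ meets at most $2\cdot2^d$ tiles, so $G\leq\Lambda:=2^{d+2}$. Moreover,
\[
\EE\|G\|_1=b_g\|g\|_1,\qquad\EE\,G\star G=b_g\,g\star g+b_g^2\,(g\star g)*\varphi_t*\varphi_t*\tau.
\]
Define $\nu^\sharp$ by the storms $G/\Lambda$ and the measure $\Lambda^2b_g^{-1}d\PP\,d\nu$. Then $M(\nu^\sharp)=\Lambda M(\nu)$ and $N(\nu^\sharp)=\Lambda^2V(\nu)/n$. The formula for $F_{\nu^\sharp}$ holds with
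\[
\gamma=\Big(\int b_g\,g\star g\,d\nu\Big)*\varphi_t*\varphi_t.
\]
The first factor is nonnegative, even and supported in $\{\|x\|\leq D\}$. Its integral is $n\int\|g\|_1^2|\Pi_g|^{-1}d\nu\leq4nV(\nu)$. This gives the assertions on $\gamma$.
\end{proof}

\begin{lem}[Cancelling a smooth term]\label{absorb}
There is $c_2=c_2(d)>0$ with the following property. Let $r\geq2$, $0<\delta\leq1/2$ and $\gamma(x)=r^{3-d}\tilde\gamma(x/r)$. Assume that $\tilde\gamma$ is smooth, even and supported in $\{\|x\|\leq1-\delta\}$, with $\|\tilde\gamma\|_{C^4}\leq c_2\delta^7$. Then there is a boxed system $\nu$ of width $r+2$ such that $F_\nu+\gamma*\tau$ is radial, $M(\nu)\geq\ell(r)$ and $V(\nu)\leq C\ell(r)$.
\end{lem}
\begin{proof}
Choose a smooth function $\beta$ supported in $[1-\delta,1-\delta/2]$, with $\int\beta(u)u^{2-d}du=1$ and $|\beta^{(j)}|\leq C\delta^{-1-j}$ for $j\leq4$. On this interval, $|(1/w_0)^{(j)}|\leq C\delta^{-2-j}$. Hence
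\[
H_U(y):=\tilde\gamma(Uy)\,\beta(|y|)/w_0(|y|),\qquad y\in\RR^3,
\]
is even, is supported in $\{1/2\leq|y|<1\}$, and has $C^4$ norm at most $Cc_2$, uniformly in $U$. Its Fourier transform at $\zeta$ is therefore real and has modulus at most $Cc_2(1+|\zeta|^2)^{-2}$. The Fourier transform of $e^{-|y|}$ is $8\pi(1+|\zeta|^2)^{-2}$. So, for $c_2$ small enough,
\[
\chi_U(y):=e^{-|y|}-2H_U(y)
\]
has a nonnegative integrable Fourier transform, and $\chi_U(0)=1$.

Given $U$, let $\Omega$ be a random vector with characteristic function $\chi_U$, and let $\vartheta$ be independent and uniform on $[0,2\pi]$. Put
\[
f(y)=\1_\BB(y)\big(1+\cos(\langle\Omega,y\rangle/r+\vartheta)\big).
\]
Then $0\leq f\leq2\1_\BB$, $\EE[f\mid U]=\1_\BB$, and
\[
|\BB|^{-1}\EE[f\star f(y)\mid U]=w_0(|y|/r)\big(1+\tfrac12\chi_U(y/r)\big)=w_1(|y|/r)-\tilde\gamma(Uy/r)\beta(|y|/r).
\]
Take the storms $G_{U,f}/(2\lambda_U)$ with the measure $4a_*|\BB|^{-1}\lambda_U^2d\PP$. They are dominated by those of Lemma \ref{sheet}, and we box them in the same way. This system has $M=2\ell(r)$ and $V\leq C\ell(r)$. For $x$ in the support of $\gamma$,
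\[
\int_{\|x\|}^\infty\beta(u/r)u^{2-d}du=r^{3-d}.
\]
By \eqref{arch} and \eqref{GG}, the system thus has $F=B_{w_1}-\gamma*\tau$. It remains to add the system of Lemma \ref{repair} for $w=w_1$, and to note that $\ell(r)\geq c$.
\end{proof}

\begin{thm}[Smallest extremal index]\label{main2}
For every $d\geq2$ there is a constant $C$ such that, for all $m\geq1$,
\[
\frac1{K_d(m)}\leq\Theta_d(m)\leq\frac C{K_d(m)}.
\]
Hence $\Theta_2(m)\asymp m^{-2}$, $\Theta_3(m)\asymp m^{-3}\log m$, and $\Theta_d(m)\asymp m^{-3}$ for $d\geq4$, as $m\to\infty$. The upper bound is achieved by $m$-dependent max-stable fields.
\end{thm}
\begin{proof}
We have $\PP(N_{n,x}>0)\geq(\EE N_{n,x})^2/\EE N_{n,x}^2$ and $\EE N_{n,x}=n^dv(x)$, while
\[
\lim_{x\to\infty}\frac{\EE N_{n,x}^2}{n^dv(x)}=n^{-d}\sum_{s,s'\in\{1,\ldots,n\}^d}\rho(s-s')\leq\kappa.
\]
Thus $\theta\geq1/\kappa$, which proves the lower bound.

For the upper bound we may assume that $m$ is large, since $\theta\leq1$ always. Write $\ell=\ell(m)$. By Lemma \ref{upper}, $K_d(m)\leq Cm^3/\ell$, so it suffices to construct a field with $\theta\leq C\ell/m^3$. Put $q=2^{d+12}$ and $J=\lceil\frac14\log_2m\rceil$, so that $q^{-J}\leq m^{-3}$. For $1\leq j\leq J$, set
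\[
r_j=(1-2^{-j})m,\qquad t_j=2^{-j-3}m,\qquad\delta_j=2^{-j-2},\qquad n_j=c_3\,2^{-j(d+11)}\,m^3/\ell,
\]
where $c_3=c_3(d)$ is small. For large $m$, all the $t_j$ are at least $2$. Consequently,
\begin{equation}\label{room}
r_j+3+t_j\leq m\quad(j\leq J),\qquad r_j+2+t_j\leq(1-\delta_j)r_{j+1}\quad(j<J).
\end{equation}
Also $\ell(r_j)\asymp\ell$. Since $m^3/\ell\leq Cm^d$, we have $n_j\leq c_1t_j^d$ when $c_3$ is small.

We construct boxed systems $\nu_1,\ldots,\nu_J$, where $\nu_j$ is produced by Lemma \ref{absorb} with $r=r_j$. In particular $V(\nu_j)\leq C\ell$, with a constant independent of $j$ and $c_3$. For $\nu_1$ take $\gamma=0$, so that $F_{\nu_1}$ is radial. Given $\nu_j$ with $j<J$, apply Lemma \ref{merge} with $t_j$ and $n_j$. This gives a system $\nu_j^\sharp$ with
\[
F_{\nu_j^\sharp}=F_{\nu_j}+\gamma_j*\tau,\qquad N(\nu_j^\sharp)\leq C\ell/n_j.
\]
By \eqref{room}, the function $\tilde\gamma(x)=q\,r_{j+1}^{d-3}\gamma_j(r_{j+1}x)$ is supported in $\{\|x\|\leq1-\delta_j\}$. It satisfies
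\[
\|\tilde\gamma\|_{C^4}\leq Cm^{d-3}\,n_j\,\ell\,t_j^{-d}(m/t_j)^4\leq Cc_32^{-7j}\leq c_2\delta_j^7
\]
when $c_3$ is small. Lemma \ref{absorb} then provides $\nu_{j+1}$ such that $F_{\nu_{j+1}}+q\,\gamma_j*\tau$ is radial.

Now let
\[
\nu=\sum_{j<J}q^{-j}\nu_j^\sharp+q^{-J}\nu_J.
\]
This system has width $m+1$ by \eqref{room}, and
\[
F_\nu=q^{-1}F_{\nu_1}+\sum_{j<J}q^{-j-1}\big(F_{\nu_{j+1}}+q\,\gamma_j*\tau\big)
\]
is radial. We have $M(\nu)\geq q^{-1}M(\nu_1)\geq c\ell$. Using \eqref{MV} for the last term, we also have
\[
N(\nu)\leq C\sum_{j<J}\frac{q^{-j}\ell}{n_j}+Cq^{-J}\ell\leq\frac{C\ell^2}{m^3}\sum_{j\geq1}2^{-j}+\frac{C\ell}{m^3}\leq\frac{C\ell^2}{m^3}.
\]
Lemma \ref{field} gives a field with $\theta\leq C\ell/m^3$, as required.
\end{proof}

\begin{rmk}
The leading constant of $K_d(m)$ for $d\geq4$, and that of $\Theta_d(m)$ for $d\geq2$, are not determined here. For $d=3$, the bounded cost of Lemma \ref{repair} is negligible compared with $\ell(r)\sim\log r$, which is why the constant in Theorem \ref{main} is exact. For $d\geq4$ the two have the same order.
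\end{rmk}

\end{document}
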